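\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\rea{\mathbb{R}}
\def\eps{\varepsilon}
\def\calg{\mathcal{G}}
\def\calr{\mathcal{R}}

\begin{document}

\title{Memoryless Feedback From One Sensor of Relative Degree One: An Exact Characterization and the Control of a Buck-Boost Converter With an Unknown Subcritical Constant Power Load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper asks whether a buck-boost converter with an unknown constant power load can be regulated by a duty ratio that depends only on time and on the present output voltage. We first consider any smooth control-affine plant with one bounded input, one output and relative degree one. We determine which locally Lipschitz state feedbacks can be emulated by such memoryless laws, robustly to small constant input offsets. They are exactly those for which, at equal outputs, the closed-loop output slope is a nondecreasing function of the slopes produced by the two extreme inputs. For the average converter model with known source voltage $E$, memoryless voltage feedback can stabilize the voltage $v_\star$ if and only if $LP^2<CEv_\star^3$. Below this threshold, take any compact set of parameters $(L,C,P)$ and initial states that some control could recover. One smooth time-periodic law regulates all of them exponentially, provided the initial voltages satisfy $LP^2\le CEv^3$. The proviso covers load steps at the regulated voltage, is not needed when the parameters are known, and cannot be dropped in general. The laws use nested fast scales and assume an exact measurement.
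\end{abstract}

\noindent\textbf{Keywords:} Buck-boost converter; constant power load; memoryless output feedback; time-varying feedback; homogenization

\section{Introduction}

A tightly regulated electronic load draws the same power whatever its supply voltage. Such a constant power load (CPL) destabilizes the buck-boost converter that feeds it. A designer would like a controller that needs no current sensor, does not know the power, respects the limits of the duty ratio and survives large changes of the load.

\citet{He17} proved that this converter is non-minimum phase with respect to both states. They stabilized it locally with a passivity-based controller and a power estimator; see also \citet{Sor19}. The scheme measures both states and uses the values of the inductance and the capacitance. Switching-surface controllers \citep{Onw11} also measure both states. Static voltage feedback is obtained by \citet{Cis25}, and \citet{He26} study voltage feedback with integral action. For the buck-boost converter, both papers assume that the load current increases with the voltage at the operating point, which excludes a pure CPL.

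The usual remedy for a missing sensor is an observer \citep{Tee94}. Here the controller is given a clock and no state at all, that is, $u=k(t,y)$. For linear plants and linear gains this is the stabilization problem of \citet{Bro99}, whose second order case was solved by \citet{Leo01} and \citet{Mor04}. Oscillating gains are also the basis of extremum seeking \citep{Dur13}. These methods use amplitudes that grow with the frequency. With a bounded duty ratio they give only a local result, and we use one of them for that purpose. To the best of our knowledge, the large-signal behaviors that a bounded memoryless law can produce from a single sensor have not been characterized.

This paper makes three contributions.
\begin{itemize}
\item[1)] A necessary and sufficient condition for a locally Lipschitz state feedback to be robustly emulable by memoryless output feedback (Proposition \ref{char}). It applies to single-input single-output control-affine plants of any order with relative degree one, and assumes nothing about the zero dynamics.
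\item[2)] A smooth periodic voltage feedback that exponentially regulates the average converter model for known $E$ and unknown $L$, $C$ and subcritical $P$ (Proposition \ref{main}). It handles any prescribed compact set of parameters and recoverable states whose voltage is at least a load-dependent critical value. For known parameters it handles any compact set of recoverable states.
\item[3)] Proof that the restriction on the load is necessary and that the restriction on the voltage cannot be removed. Moreover, no time-invariant $C^1$ static law works for an interval of loads, even if it measures both states (Proposition \ref{obs}).
\end{itemize}
These are results on what is possible. Our controllers have several nested scales, and we make no claim about their tolerance to measurement noise.

Section \ref{s2} gives the model, the problem and the obstructions. Section \ref{s3} contains the characterization, which Section \ref{s4} applies to the converter. Section \ref{s5} evaluates the bounds on an example and Section \ref{s6} concludes. The construction behind the characterization is in the appendix.

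\section{System Model, Problem Formulation and Analysis of the Obstructions}\label{s2}

\subsection{Model of the converter}

In continuous conduction the average model is
\[
L\frac{di}{dt}=-(1-u)v+uE,\qquad C\frac{dv}{dt}=(1-u)i-\frac Pv ,
\]
with current $i>0$, voltage $v>0$ and duty ratio $u\in[0,1]$. We scale the variables as in \citet{He17}, but keep the physical time because $L$ and $C$ are unknown. With
\[
x_1:=\frac iE\sqrt{\frac LC},\quad y:=\frac vE,\quad D:=\frac P{E^2}\sqrt{\frac LC},\quad \mu:=\frac1{\sqrt{LC}},
\]
the state $x=(x_1,y)\in\rea^2_{>0}$ obeys
\begin{equation}\label{sys}
\dot x_1=\mu\,[u-(1-u)y],\qquad \dot y=\mu\Big[(1-u)x_1-\frac Dy\Big].
\end{equation}
Trajectories are considered only while they lie in $\rea^2_{>0}$. Fix a desired voltage $y_\star>0$. The corresponding equilibrium is
\[
x_\star=(I,y_\star),\qquad I:=D\Big(1+\frac1{y_\star}\Big),\qquad u_\star=\frac{y_\star}{1+y_\star}.
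\]
The \emph{critical load} is $D_c:=y_\star^{3/2}$ and the \emph{critical voltage} is $y_c:=D^{2/3}$. The load is \emph{subcritical} if $D<D_c$. This is equivalent to $y_c<y_\star$, and to $LP^2<CEv_\star^3$.

\subsection{Control problem formulation}

\begin{assumption}\label{a1}
$E$ is known. The positive constants $D$ and $\mu$ are only known to lie in a compact set.
\end{assumption}
\begin{assumption}\label{a2}
The controller is a \emph{memoryless feedback}: $u=k(t,y)$ with $k:\rea^2\to[0,1]$ locally Lipschitz.
\end{assumption}

Let $K\subset\rea^4_{>0}$ be a compact set of triples $(x,D,\mu)$, and let $\Theta$ be its projection on $(D,\mu)$. We look for a single $k$ with the following features.
\begin{itemize}
\item[(F1)] For every $(D,\mu)\in\Theta$, $x_\star$ is a uniformly exponentially stable equilibrium of the closed loop.
\item[(F2)] From every point of $K$ and every initial time, the trajectory stays in $\rea^2_{>0}$ and converges to $x_\star$.
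\end{itemize}

\subsection{States that no controller can recover}

Define
\[
\sigma:=x_1-D\Big(1+\frac1y\Big),\qquad W:=\frac{x_1^2+(1+y)^2}2,\qquad F:=\frac{y^2}2+Dx_1 .
\]
Direct computation gives
\begin{equation}\label{ids}
\dot W=\mu\sigma,\qquad \dot F=\mu(1-u)y\sigma,\qquad F=F_e(y)+D\sigma,
\end{equation}
where $F_e(y):=y^2/2+D^2(1+1/y)$. The function $F_e$ decreases on $(0,y_c]$ and increases on $[y_c,\infty)$. Its minimum is $F_c:=D^2+\frac32D^{4/3}$. Hence
\begin{equation}\label{Fineq}
\dot F\le \mu(1-u)\frac yD\,(F-F_c).
\end{equation}

For $y\le y_c$, let $A(y)$ solve
\[
\frac{dA}{dy}=\frac D{y^2}-\frac yA,\qquad A(y_c)=D .
\]
The right-hand side is negative when $0<A<y^3/D$, so $A$ cannot reach zero as $y$ decreases to a positive value. It is positive when $A\ge D$ and $y<y_c$, so $A\ge D$ at some $y<y_c$ would force $A(y_c)>D$. Thus $A$ exists on $(0,y_c]$, and $0<A<D$ on $(0,y_c)$. The function $G:=x_1-D/y-A(y)$ satisfies
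\begin{equation}\label{Gdot}
\dot G=\frac\mu A\big[(1-u)yG-u(D-A)\big],
\end{equation}
and $DG=F-F_c$ at $y=y_c$. Put
\[
\calr_D:=\{x\in\rea^2_{>0}\mid y\ge y_c,\ F>F_c\}\cup\{x\in\rea^2_{>0}\mid y<y_c,\ G>0\}.
\]
A state is \emph{recoverable} if some measurable $u(t)\in[0,1]$ makes its trajectory converge to $x_\star$.

\begin{proposition}\label{rec}
If $D<D_c$, every recoverable state belongs to $\calr_D$.
\end{proposition}
\begin{proof}
By \eqref{Fineq} the inequality $F\le F_c$ persists under every input, whereas $F(x_\star)=F_e(y_\star)>F_c$. So states with $F\le F_c$ are not recoverable. A trajectory that starts with $y<y_c$ and $G\le0$ must reach $y=y_c$ in order to converge. By \eqref{Gdot}, $G\le0$ persists until then, so it arrives with $F\le F_c$.
\end{proof}

Proposition \ref{main} contains the converse, so $\calr_D$ is exactly the recoverable set.

\subsection{Obstructions to memoryless control}

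For $p=(a,b)\in\rea^2$ write
\[
w_p(u):=(1-u)a+ub .
\]
The voltage obeys $\dot y=w_p(u)$ with the two \emph{slopes}
\begin{equation}\label{slopes}
a=\mu(x_1-D/y),\qquad b=-\mu D/y .
\end{equation}
We use the following \emph{comparison principle}. Suppose $\dot y=w_{p(t)}(k(t,y))$ and $\dot y'=w_{p'(t)}(k(t,y'))$, with the same $k$, the same initial value, and continuous slopes satisfying $a<a'$ and $b<b'$. Then $y\le y'$ at later times, because $y'-y$ has a positive derivative at each of its zeros.

We also need the linearization at $x_\star$. In the coordinates $(W,y)$ we have $\partial x_1/\partial W=1/x_1$ and $\partial x_1/\partial y=-(1+y)/x_1$. The feedback $u=u_\star+\kappa(y-y_\star)$ therefore gives the Jacobian
\[
J(\kappa)=\mu\begin{pmatrix}\dfrac1I&-\beta\\[3mm] \dfrac1{(1+y_\star)I}&\ \dfrac D{y_\star^2}-\dfrac1I-I\kappa\end{pmatrix},\qquad \beta:=\frac{y_\star}D-\frac D{y_\star^2}.
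\]
The number $\beta$ has the sign of $D_c-D$, and
\begin{equation}\label{trdet}
\operatorname{tr}J=\mu I\Big[\frac1{y_\star(1+y_\star)}-\kappa\Big],\qquad \det J=\mu^2\Big[\frac1{(1+y_\star)^2}-\kappa\Big].
\end{equation}

\begin{proposition}\label{obs}
Consider \eqref{sys} with any fixed $\mu$.
\begin{description}
\item[N1:] If one $C^1$ state feedback $u=k(x)$ makes $x_\star$ an equilibrium for all $D$ in an open interval, then all these equilibria are unstable.
\item[N2:] If $D\ge D_c$, no memoryless feedback makes $x_\star$ asymptotically stable, even when $D$ is known.
\item[N3:] For every $D<D_c$ there are $D'<D$, a state in $\calr_D$ and a state in $\calr_{D'}$ such that no memoryless feedback recovers both from a common initial time.
\end{description}
\end{proposition}

\begin{proof}
(N1) We have $k=u_\star$ on a segment of the line $y=y_\star$, so $\partial k/\partial x_1=0$ there. The Jacobian is then $J(\kappa)$ for some $\kappa$. By \eqref{trdet}, either $\det J<0$ or $\operatorname{tr}J>0$.

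(N2) If $D=D_c$, then $F(x_\star)=F_c$. There are states arbitrarily close to $x_\star$ with $F<F_c$. By \eqref{Fineq}, $F$ cannot increase from them, so they are not recoverable.

If $D>D_c$, then $\beta<0$. In the coordinates $(W,y)$ there is a rectangle around $x_\star$ on which, for some $c>0$ and every $k$,
\[
\frac{\partial\dot W}{\partial W}\ge c,\qquad \frac{\partial\dot W}{\partial y}>0,\qquad \frac{\partial\dot y}{\partial W}=\frac{\mu(1-k)}{x_1}\ge0 .
\]
The difference $(\Delta W,\Delta y)$ of two trajectories in the rectangle thus solves a linear system with locally bounded coefficients and nonnegative off-diagonal entries. If initially $\Delta W>0=\Delta y$, both components stay nonnegative, and $\Delta W$ grows at least like $e^{ct}$. One of the trajectories must leave the rectangle, so $x_\star$ is not stable.

(N3) There is $y_0\in(0,y_c)$ with $A(y_0)<y_0^{3/2}$. Otherwise $dA/dy\ge D/y^2-y^{-1/2}$ on $(0,y_c)$, which contradicts the boundedness of $A$. Let $x$ be the state with $y=y_0$ and $G=0$. For $D'<y_0^{3/2}$, let $x'$ be the state with $y=y_0$ and $F=F_c$, both computed with $D'$. Its voltage exceeds the critical voltage of $D'$. By \eqref{ids}, $\sigma'<0$ at $x'$, and $\sigma'\to0$ as $D'\uparrow y_0^{3/2}$. Since $y_0^{3/2}<D$, we can fix $D'$ so that
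\[
0<a=\mu A(y_0)<\mu(\sigma'+D')=a',\qquad b<b'<0 .
\]

Start from $x+(\eps,0)\in\calr_D$ and $x'+(\eps,0)\in\calr_{D'}$. There is $\tau>0$, independent of small $\eps$ and of the inputs, such that for a time $\tau$ the inequalities
\[
0<a<a',\qquad b<b'<0,\qquad \sigma'<0,\qquad y<y_c
\]
persist with uniform margins. Suppose both trajectories converge. Then all their points are recoverable. On the first, $G>0$ and \eqref{Gdot} gives $\dot G\le c_1G-c_2u$, so $\int u\,dt=O(\eps)$ over this interval. On the second, $F>F_c$ and $\dot F\le-c_3(1-u')$, so $\int(1-u')\,dt=O(\eps)$. Here the $c_j$ are positive constants that do not depend on $k$. For small $\eps$ it follows that $y>y_0>y'$ at the end of the interval. This contradicts the comparison principle.
\end{proof}

\citet{He17} pose their problem for a static state feedback with unknown power and solve it with a dynamic estimator. N1 shows that a time-invariant $C^1$ static solution does not exist.

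\section{Emulation of State Feedback With One Sensor and No Memory}\label{s3}

This section shows that the comparison principle is the only restriction on what memoryless feedback can robustly emulate. Consider
\begin{equation}\label{gen}
\dot x=f(x)+g(x)u,\qquad y=h(x)\in\rea,\qquad u\in[0,1],
\end{equation}
with $f,g,h$ smooth on an open set $X\subset\rea^n$ and $\nabla h^\top g\ne0$ on $X$. Unknown constant parameters may be included in $x$. The output obeys $\dot y=w_{p(x)}(u)$, with slopes
\[
a(x):=\nabla h^\top f,\qquad b(x):=\nabla h^\top(f+g).
\]
Write $x\preceq x'$ if
\[
h(x)=h(x'),\qquad a(x)\le a(x'),\qquad b(x)\le b(x'),
\]
and $x\prec x'$ if, in addition, both inequalities are strict. For a locally Lipschitz state feedback $\alpha:X\to[0,1]$, the closed-loop output slope is $\rho_\alpha(x):=w_{p(x)}(\alpha(x))$.

We call $\alpha$ \emph{robustly emulable} if for every compact $K\subset X$ there are memoryless feedbacks $k_m$, numbers $\eps_m\to0$ and $d_0>0$, and a continuous function $\varpi$ with $\varpi(0)=0$, such that the following holds. Let $\bar x$ be a trajectory under $u=\alpha(x)$ that lies in $K$ on $[t_0,t_1]$, where $t_1\le t_0+1$. Let $d$ be a constant with $|d|\le d_0$. Then the solution under $u=k_m(t,y)+d$ with $x(t_0)=\bar x(t_0)$ exists on $[t_0,t_1]$ and satisfies
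\begin{equation}\label{emu}
|x(t)-\bar x(t)|\le\eps_m+\varpi(|d|)\,(t-t_0).
\end{equation}
If this is required only for $d=0$, we call $\alpha$ \emph{emulable}. Iterating the estimate with $d=0$, on a slightly larger compact set, gives convergence on any finite horizon.

\begin{proposition}\label{char}
Consider \eqref{gen} with $\nabla h^\top g\neq0$, and a locally Lipschitz $\alpha:X\to[0,1]$.
\begin{description}
\item[P1:] $\alpha$ is robustly emulable if and only if
\begin{equation}\label{mono}
x\preceq x'\quad\Longrightarrow\quad\rho_\alpha(x)\le\rho_\alpha(x').
\end{equation}
In that case the $k_m$ can be taken smooth and periodic in time.
\item[P2:] Suppose every pair $x\preceq x'$ is a limit of pairs related by $\prec$. Then $\alpha$ is emulable if and only if \eqref{mono} holds.
\end{description}
\end{proposition}

The hypothesis of P2 holds for the converter with unknown load, because $(x_1,y,D)\mapsto(y,a,b)$ is a local diffeomorphism.

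Sufficiency rests on a statement that involves no plant. A \emph{monotone mean} is a continuous function $\rho(y,a,b)$ on $\rea^3$ that is nondecreasing in $a$ and in $b$ and lies between $\min\{a,b\}$ and $\max\{a,b\}$. The next proposition is proved in Appendix \ref{app}. The auxiliary functions $k_0$ and $\chi_0$ are needed only in Section \ref{s4}.

\begin{proposition}\label{tool}
Let $\rho$ be a monotone mean. Let $k_0,\chi_0:\rea^2\to[0,1]$ be smooth functions of $(t,y)$, $T$-periodic in $t$, with bounded gradients. For all $M,\eps>0$ there is a smooth $T$-periodic memoryless feedback $k$, equal to $k_0$ wherever $\chi_0=1$, with the following property. If $t_2-t_1\le1$, the path $p:[t_1,t_2]\to[-M,M]^2$ is $M$-Lipschitz, and $y$ solves $\dot y=w_{p(t)}(k(t,y))$ with $|y|\le M$, then
\[
\Big|\int_{t_1}^{t_2}\big[\dot y-\chi_0\,w_p(k_0)-(1-\chi_0)\,\rho(y,p)\big]\,dt\Big|\le\eps .
\]
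\end{proposition}

\begin{proof}[Proof of Proposition \ref{char}]
\emph{Necessity.} Let $x\preceq x'$, and let $K$ be a compact neighborhood of both points. Apply $k_m$ from $x$ without offset. Apply it from $x'$ with a small offset $d\neq0$ that has the sign of $b(x')-a(x')$. This adds $d(b-a)>0$ to both slopes of the second trajectory. The slopes of the two trajectories are then strictly ordered on $[0,\tau]$ for all small $\tau$, uniformly in $m$. By comparison, $y(\tau)\le y'(\tau)$. Letting $m\to\infty$ in \eqref{emu} gives
\[
h(\bar x(\tau))\le h(\bar x'(\tau))+c\,\varpi(|d|)\,\tau ,
\]
where $c$ is a local Lipschitz constant of $h$. Subtract $h(x)=h(x')$, divide by $\tau$, and let $\tau\to0$ and then $d\to0$. This proves \eqref{mono}. If $x\prec x'$, no offset is needed. Continuity of $\rho_\alpha$ then gives the necessity in P2.

\emph{Sufficiency.} Let $K'\subset X$ be a compact neighborhood of $K$. We extend $\rho_\alpha$ to a monotone mean, following the idea of \citet{McS34}. Put
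\[
\ell(y,a,b;x):=|y-h(x)|+(a-a(x))_++(b-b(x))_+ .
\]
Consider the supremum of $\rho_\alpha(x')-\rho_\alpha(x)$ over the pairs in $K'$ with $\ell(h(x'),p(x');x)\le r$. By \eqref{mono} and compactness, it tends to zero with $r$. It is therefore majorized by a continuous nondecreasing $\varpi_0(r)$ with $\varpi_0(0)=0$. The function
\[
\min_{x\in K'}\big[\rho_\alpha(x)+\varpi_0(\ell(y,a,b;x))\big]
\]
is continuous and nondecreasing in $a$ and $b$. It equals $\rho_\alpha(x')$ at $(h(x'),p(x'))$ for each $x'\in K'$. The median of this function, $a$ and $b$ is a monotone mean $\rho$ with the same values at those points.

Let $k_m$ be given by Proposition \ref{tool} with $\chi_0=0$, $\eps=1/m$ and $M$ large. With an offset $|d|\le1$ the slopes are $p(x)+d\,(b-a)(1,1)$, which is a bounded Lipschitz path while $x\in K'$. Since $\rho$ is uniformly continuous on compact sets, there is a continuous $\varpi_1$ with $\varpi_1(0)=0$ such that
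\[
\Big|\int_{t_0}^t[\dot y-\rho_\alpha(x)]\,dt'\Big|\le\frac1m+\varpi_1(|d|)(t-t_0)
\]
while $x\in K'$ and $t\le t_0+1$. Moreover,
\[
\dot x-f-g\alpha=\frac g{b-a}\,[\dot y-\rho_\alpha(x)],
\]
and $g/(b-a)$ is bounded and Lipschitz along the trajectory. Integration by parts and Gronwall's inequality give \eqref{emu} as long as $x\in K'$. For large $m$ and small $|d|$, this estimate prevents $x$ from leaving $K'$.
\end{proof}

\begin{remark}
Every well-posed proportional-derivative law satisfies \eqref{mono}. Indeed, let $u=\varphi(y,\dot y)$ with $\varphi:\rea^2\to[0,1]$ continuous. Suppose that $z=w_{p(x)}(\varphi(h(x),z))$ has a unique solution $z(x)$ for each $x$. If $x\preceq x'$, the function $z-w_{p(x')}(\varphi(h(x),z))$ is nonpositive at $z(x)$ and positive for large $z$. Hence $z(x')\ge z(x)$. So whenever the resulting state feedback is locally Lipschitz, it can be emulated within the same input bounds and with no differentiator or filter.
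\end{remark}

\section{Memoryless Voltage Controller for an Unknown Load}\label{s4}

\begin{proposition}\label{main}
Consider \eqref{sys} under Assumptions \ref{a1} and \ref{a2}. Let $K\subset\rea^4_{>0}$ be a compact set of triples $(x,D,\mu)$ with $D<D_c$ and $x\in\calr_D$. Suppose that
\begin{itemize}
\item[(i)] $y\ge D^{2/3}$ at every point of $K$, or
\item[(ii)] $D$ is constant on $K$.
\end{itemize}
Then there is a smooth time-periodic memoryless feedback that satisfies (F1) and (F2). The convergence is exponential, uniformly over $K$ and the initial time.
\end{proposition}

The design rests on the identity
\begin{equation}\label{key}
\mu\sigma=a+yb,
\end{equation}
which follows from \eqref{slopes}. The power imbalance $\dot W$ depends on the unmeasured current and on the unknown load. Nevertheless, it is a known increasing function of the two slopes, so a memoryless feedback can react to it.

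\begin{proof}
Choose $r_0>0$ such that, for all $(D,\mu)\in\Theta$, the closed ball of radius $r_0$ about $x_\star$ lies in $\calr_D\cap\{y>y_c\}$. Add these balls to $K$, which preserves the hypotheses. All constants below are uniform on $\Theta$.

\medskip\noindent\emph{Step 1. A local controller.} We use the oscillating gain of \citet{Mor04},
\[
\kappa(t)=\kappa_0+\kappa_1\omega\cos\omega t,\qquad \kappa_0>\frac1{y_\star(1+y_\star)} .
\]
In $\dot z=J(\kappa(t))z$, substitute $z_2=\exp(-\mu I\kappa_1\sin\omega t)\,\zeta$. The new matrix is $J(\kappa_0)$ with its off-diagonal entries multiplied by $\exp(\mp\mu I\kappa_1\sin\omega t)$. Both factors have the same mean $B$, and $B\to\infty$ as $\kappa_1\to\infty$. By \eqref{trdet}, the averaged matrix $\bar J$ has negative trace. Also,
\[
\det\bar J=\det J(\kappa_0)+(B^2-1)\frac{\mu^2\beta}{(1+y_\star)I}.
\]
Since $\beta>0$ on $\Theta$, a single large $\kappa_1$ makes all the $\bar J$ Hurwitz. The monodromy matrix is $\mathrm{Id}+(2\pi/\omega)\bar J+O(\omega^{-2})$. For a single large $\omega$ it is a uniform contraction in the quadratic Lyapunov norm of $\bar J$.

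Set $k_0(t,y):=u_\star+\kappa(t)e(y)$. Here $e$ is smooth and compactly supported, equals $y-y_\star$ near $y_\star$, and is small enough that $k_0\in[0,1]$. By linearization and compactness there are $r_1,\lambda>0$ and $M_1\ge1$ such that, under $k_0$ and for every $t_0$,
\begin{equation}\label{loc}
|x(t_0)-x_\star|\le r_1\ \Longrightarrow\ |x(t)-x_\star|\le M_1e^{-\lambda(t-t_0)}|x(t_0)-x_\star| .
\end{equation}

\medskip\noindent\emph{Step 2. An ideal switching law.} Let $\nu_0>0$ be a lower bound for $F-F_c$ on $K\cap\{y\ge y_c\}$ and for $DG$ on $K\cap\{y\le y_c\}$. Choose $\nu>0$ with
\[
y_c+\nu<y_\star,\qquad F_e(y_c+\nu)\le F_c+\nu_0/2 .
\]
Let $\bar y>\max_K|x|$ and $y_-:=\min_\Theta y_c$. Define
\[
s:=\mu\sigma-\eta(y_\star-y),\qquad \Sigma:=\{s=0,\ y_c+\nu\le y\le\bar y\}.
\]
The arc $\Sigma$ is a graph over $y$. Take $\eta>0$ so small that:
\begin{itemize}
\item[(a)] $\eta\bar y/\mu\le\min\{D/2,\ \nu_0/(2D)\}$;
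\item[(b)] on $\Sigma$ we have $\dot s>0$ for $u=1$ and $\dot s<0$ for $u=0$, and the derivative $dW/dy$ along $\Sigma$ is positive.
\end{itemize}
Condition (b) can be met by compactness, because for $\eta=0$ one finds on $\Sigma$
\[
\dot s=\mu^2\Big(1-\frac{D^2}{y^3}\Big)[u-(1-u)y],\qquad \frac{dW}{dy}=(1+y)\Big(1-\frac{D^2}{y^3}\Big).
\]
From \eqref{ids} and (a) we obtain
\begin{equation}\label{band}
y_c\le y\le y_c+\nu\ \text{ and }\ F\ge F_c+\nu_0\quad\Longrightarrow\quad s>0 .
\end{equation}

An \emph{ideal motion} is a trajectory whose input satisfies, almost everywhere,
\[
u=0\ \text{ if } s>0\text{ or }y<y_-,\qquad u=1\ \text{ if } s<0\text{ and }y>y_-+\nu .
\]
We claim that ideal motions from $K$ stay in a compact subset of $\rea^2_{>0}$ and converge uniformly to $x_\star$. Note that $|x|$ decreases when $u=0$.

A start with $y<y_c$ occurs only in case (ii), where $y_-=y_c$. Then $u=0$, $G$ increases by \eqref{Gdot}, and $\dot y=\mu(A+G)\ge\mu\nu_0/D$. So $x_1>D/y$, and $y_c$ is reached in bounded time with $F\ge F_c+\nu_0$. It remains to consider starts with $y\ge y_c$, $F\ge F_c+\nu_0$ and $|x|<\bar y$.

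While $s>0$ we have $u=0$ and $y<\bar y$. By (a), $\dot y=\mu(\sigma+D)\ge\mu D/2$. Hence $x_1>D/\bar y$, and this phase lasts a bounded time. As long as $y\le y_\star$ we have $\sigma>0$, so $F$ increases. By \eqref{band}, the phase ends with $y>y_c+\nu$.

If $s\le0$ at the start, \eqref{band} gives $y>y_c+\nu$. While $s<0$ we then have $u=1$. So $F$ is constant, $x_1$ increases but stays below $F/D$, and $y^2$ decreases at the rate $2\mu D$. By \eqref{band}, $s$ vanishes before $y$ reaches $y_c+\nu$.

In all cases the motion reaches a relative interior point of $\Sigma$ in bounded time. Near such a point, (b) gives $s\dot s\le0$ almost everywhere, so $s$ stays zero. By \eqref{ids},
\[
\dot y=\frac{\eta\,(y_\star-y)}{dW/dy}.
\]
Thus $y$ converges monotonically and exponentially to $y_\star$, and $x$ converges to $x_\star$ along $\Sigma$. This proves the claim. Let $K_1\subset\rea^2_{>0}$ be a compact neighborhood of a compact set that contains all these motions.

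\medskip\noindent\emph{Step 3. Perturbed motions.} Let $\psi:\rea\to[0,1]$ be smooth, with $\psi=0$ for $y\le y_-$ and $\psi=1$ for $y\ge y_-+\nu$. Let $\operatorname{sat}$ be the projection onto $[0,1]$, and put
\[
\alpha_\gamma:=\psi(y)\operatorname{sat}(-\gamma s).
\]
A trajectory in $K_1$ is a \emph{$\delta$-motion} if there are $\gamma\ge1/\delta$ and a measurable $\chi(t)\in[0,1]$, zero whenever $|y-y_\star|\ge\delta$, such that
\begin{equation}\label{res}
\Big|\int[u-\chi k_0-(1-\chi)\alpha_\gamma]\,dt\Big|\le\delta
\end{equation}
on every subinterval of length at most one.

We claim that for each $r\in(0,r_0]$ there are $\delta(r),T(r)>0$ with the following property. A $\delta(r)$-motion that starts in $K$ never meets $\partial K_1$, and it satisfies $|x-x_\star|\le r$ once a time $T(r)$ has elapsed.

Choose $T(r)$ so that ideal motions are within $r/2$ of $x_\star$ after that time. It suffices to treat motions of duration at most $2T(r)$, since the $r$-ball lies in $K$ and the argument can be restarted. Suppose the claim fails for a sequence of $\delta$-motions with $\delta\to0$, and shift them to start at time zero. Along a subsequence the parameters and durations converge, the states converge uniformly, and the inputs converge weak-$*$. The limit is a trajectory of \eqref{sys}. By \eqref{res}, its input $u$ is also the weak-$*$ limit of $\chi k_0+(1-\chi)\alpha_\gamma$.

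Where $y\neq y_\star$, the functions $\chi$ eventually vanish locally, so $u$ obeys the ideal rule. Next, $k_0=u_\star+O(\delta)$ wherever $\chi\neq0$. Hence, at almost every time with $y=y_\star$, we have $u\le u_\star$ if $s>0$ and $u\ge u_\star$ if $s<0$. At $y=y_\star$,
\[
\dot y=\frac s{1+y_\star}-\mu x_1(u-u_\star),
\]
which is nonzero in both cases. But $\dot y=0$ almost everywhere on $\{t\mid y=y_\star\}$. So the times with $y=y_\star$ and $s\ne0$ form a null set, and the limit is an ideal motion. This contradicts the choice of $K_1$ or of $T(r)$, and proves the claim.

\medskip\noindent\emph{Step 4. The controller.} We pass from the global law to the local one without memory by using $k_0$ in a strip around $y_\star$ whose width varies periodically. Define, in this order,
\[
\delta_2:=\delta(r_0),\qquad r_2:=\frac12\min\Big\{r_0,r_1,\frac{\delta_2}{2M_1}\Big\},
\]
\[
\delta_1:=\min\{\delta(r_2),\delta_2\},\qquad r_3:=\min\Big\{r_1,\frac{\delta_1}{2M_1}\Big\}.
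\]
Choose $T'$ with $2r_2M_1e^{-\lambda T'}\le r_3$. Let $\Delta(t)\in[\delta_1,\delta_2]$ be smooth and periodic, with period a multiple of $2\pi/\omega$. Each period contains a \emph{narrow} interval of length $T(r_2)$ on which $\Delta=\delta_1$, followed by a \emph{wide} interval of length $T'$ on which $\Delta=\delta_2$. The transition between them is so short that a state in $K_1$ moves by less than $r_2$. Let $\chi_0(t,y)\in[0,1]$ be a smooth function of $(y-y_\star)/\Delta(t)$ that equals one on $[-\frac12,\frac12]$ and zero outside $(-1,1)$.

Take $\gamma=1/\delta_1$. By \eqref{key}, $\alpha_\gamma$ is a function of $(y,a,b)$ alone, and it is nonincreasing in $a$ and $b$. On the half-plane $a\ge b$, $w_p$ is nonincreasing in $u$. Hence, for $p\le p'$ componentwise in that half-plane,
\[
w_p(\alpha_\gamma(y,p))\le w_{p'}(\alpha_\gamma(y,p))\le w_{p'}(\alpha_\gamma(y,p')).
\]
Replacing $a$ by $\max\{a,b\}$ extends $w_p(\alpha_\gamma(y,p))$ to a monotone mean $\rho$. Apply Proposition \ref{tool} to $\rho$, $k_0$ and $\chi_0$, with $M$ large enough for trajectories in $K_1$. Its integrand is that of \eqref{res}, with $\chi=\chi_0$, multiplied by $b-a=-\mu x_1$. On $K_1$ this factor is Lipschitz in time and bounded away from zero. For small $\eps$, integration by parts gives \eqref{res} with the bound $\delta_1$. Thus closed-loop trajectories in $K_1$ are $\delta_2$-motions, and they are $\delta_1$-motions on narrow intervals.

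By \eqref{loc}, a $k_0$-trajectory that starts within $r_3$ of $x_\star$ stays within $\delta_1/2$ of it, where $k=k_0$ at all times. This proves (F1).

By Step 3, a trajectory from $K$ stays in $K_1$, and it lies in the $r_0$-ball after a time $T(r_0)$. At the end of the next complete narrow interval it is within $r_2$ of $x_\star$. So it is within $2r_2$ when the wide interval begins. The $k_0$-trajectory from that point stays within $\delta_2/2$ of $x_\star$, where $k=k_0$ throughout the wide interval. It is therefore the actual trajectory, and it ends that interval in the $r_3$-ball. This takes a uniformly bounded time, which proves (F2) and the uniform exponential convergence.
\end{proof}

\section{Numerical Example}\label{s5}

Suppose the converter rests at its equilibrium for the load $D_0$, and the load steps to $D<D_c$. The voltage is then $y_\star>y_c$, so condition (i) holds. By Propositions \ref{rec} and \ref{main}, some control survives the step if and only if
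\begin{equation}\label{step}
\frac{y_\star^2}2+DD_0\Big(1+\frac1{y_\star}\Big)>D^2+\frac32D^{4/3}.
\end{equation}
A single memoryless voltage feedback survives all the steps in any prescribed compact set of such pairs $(D_0,D)$. In this sense, for steps to subcritical loads, a current sensor and a power estimator add nothing to what can be survived.

Take the data of \citet{He17}: $E=10$ V, $L=470\ \mu$H, $C=500\ \mu$F and $v_\star=40$ V. Then $D_c=8$, which corresponds to about $825$ W. From the nominal load of $61.25$ W, \eqref{step} reads
\[
8+0.7423\,D>D^2+1.5\,D^{4/3}.
\]
This holds up to $D\approx2.279$, or about $235$ W. For $D\le2$, about $206$ W, \eqref{step} holds for every $D_0$. So one law $u=k(t,v/E)$ handles every step between two loads in $[1,200]$ W, together with every step from the nominal load to a load in $[1,230]$ W. No control survives a step from the nominal load to $240$ W. These figures are evaluations of \eqref{step}; the controller has not been simulated.

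\section{Conclusions}\label{s6}

For single-input single-output control-affine plants of relative degree one, a bounded memoryless feedback can robustly emulate a locally Lipschitz state feedback exactly when the latter respects the order of the output slopes. In the buck-boost converter the power imbalance respects this order. This yields a voltage controller with no state, for unknown subcritical loads, that covers any compact set of recoverable states at or above the critical voltage. We have also shown that the clock, the bound on the load and the condition on the initial voltage cannot simply be dropped.

The results concern the average model in continuous conduction, with known source voltage and exact measurement. The main open issue is quantitative: how the switching frequency and the voltage resolution must grow as the initial states approach the boundary of the recoverable set.

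\appendix
\section{Proof of Proposition \ref{tool}}\label{app}

The proof uses three classical ideas. They are the effective velocity of a rapidly oscillating scalar equation \citep{Pic78,Ibr10}, repeated lamination from the theory of composites \citep{Mil02}, and the lattice argument of \citet{Sto48}.

Let $Q:=[-M,M]^2$, and define $\underline r(p):=\min\{a,b\}$ and $\overline r(p):=\max\{a,b\}$. A \emph{pattern} is a smooth map $\pi:[0,1]\times\rea\to[0,1]$ with bounded gradient. It \emph{realizes} a function $r\in C(Q)$ \emph{with accuracy} $\eps$ if
\[
|y(1)-y(0)-r(p)|\le\eps
\]
for every constant $p\in Q$ and every solution of $\dot y=w_p(\pi(t,y))$. Let $\calg$ be the set of $r\in C(Q)$ that can be realized with every accuracy. It is closed under uniform limits, and its elements lie between $\underline r$ and $\overline r$. The constant patterns $0$ and $1$ show that the coordinate functions $a$ and $b$ belong to $\calg$.

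\begin{lemma}\label{patch}
Let $r_1,\dots,r_N\in\calg$. Let $k_0,\chi_0,\dots,\chi_N:\rea^2\to[0,1]$ be smooth with bounded gradients, and suppose $\sum_{j=0}^N\chi_j=1$. Put
\[
V(t,y,p):=\chi_0\,w_p(k_0)+\sum_{j=1}^N\chi_j\,r_j(p).
\]
For every $\eps>0$ there is a smooth memoryless feedback $k$ with bounded gradient such that $|\int(\dot y-V)\,dt|\le\eps$. This holds on every interval of length at most one, for every $M$-Lipschitz path $p$ in $Q$ and every solution of $\dot y=w_{p(t)}(k(t,y))$. Moreover, $k=k_0$ where $\chi_0=1$, and $k$ is $T$-periodic in $t$ if the data are.
\end{lemma}

\begin{proof}
If the data are not periodic, set $T=1$. Choose patterns $\pi_j$ that realize $r_j$ with accuracy $\eps/2$ and vanish near $t=0$ and $t=1$. This is possible because a cutoff equal to one on $[\vartheta,1-\vartheta]$ increases the error by at most $4M\vartheta$. Extend the patterns periodically in $t$.

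For a large integer $m$, divide time into \emph{slots} of length $T/m$. Divide each slot into $m$ \emph{cells} of length $1/\Omega$, where $\Omega:=m^2/T$. Let $\theta(t)$ be the fractional part of $mt/T$. Put $\tau_0:=0$ and $\tau_j:=\chi_1+\dots+\chi_j$. Let $\phi:\rea\to[0,1]$ be smooth, zero on $(-\infty,\frac12]$ and one on $[1,\infty)$. Define
\[
\phi_j:=\phi\big(m(\theta-\tau_{j-1})\big)\,\phi\big(m(\tau_j-\theta)\big),\qquad
k:=k_0+\sum_{j=1}^N\phi_j\,[\pi_j(\Omega t,\Omega y)-k_0].
\]
At most one $\phi_j$ is nonzero at any point. All of them vanish near the ends of the slots, and also where $\chi_0=1$. So $k$ has the stated range, regularity and periodicity, and equals $k_0$ where required.

Follow a solution through one slot, and freeze $\chi_j$, $k_0$ and $p$ at its beginning. These quantities vary by $O(1/m)$ during the slot. Apart from a number of cells bounded independently of $m$, the slot thus consists of $m\chi_0+O(1)$ cells on which $k=k_0$ and, for each $j\ge1$, of $m\chi_j+O(1)$ cells on which $k=\pi_j(\Omega t,\Omega y)$.

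On a cell of the latter kind, rescale $t$ and $y$ by $\Omega$. Gronwall's inequality for the fixed pattern $\pi_j$ shows that the mean of $\dot y$ over the cell is within $\eps/2+O(1/m)$ of $r_j(p)$. On a cell of the former kind, the mean is $w_p(k_0)+O(1/m)$. Since $V$ is uniformly continuous, the mean of $\dot y-V$ over the slot has modulus at most $\eps/2+o(1)$, uniformly as $m\to\infty$. Now sum over the slots. The at most two incomplete slots contribute $O(1/m)$.
\end{proof}

The next lemma describes a train of thin layers that travels at speed $c$. It captures the trajectories that can move at that speed and hardly affects the others.

\begin{lemma}\label{lam}
For $c\in\rea$ and $0<\vartheta<1$ there is a continuous function $\Lambda_c=\Lambda_{c,\vartheta}$ of $(z_0,z_1,z_2)\in\rea^3$ with the following properties.
\begin{itemize}
\item[(L1)] $\Lambda_c$ lies in the interval $[\min_jz_j,\max_jz_j]$.
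\item[(L2)] If $c$ lies in this interval, then $\Lambda_c=c$.
\item[(L3)] Otherwise $|\Lambda_c-c|\le|z_0-c|/(1-\vartheta)$, and $\Lambda_c\to z_0$ as $\vartheta\to0$.
\item[(L4)] If $r_0,r_1,r_2\in\calg$, then $\Lambda_c(r_0,r_1,r_2)\in\calg$.
\end{itemize}
\end{lemma}

\begin{proof}
Take smooth nonnegative $1$-periodic functions $\psi_0,\psi_1,\psi_2$ with sum one. Require that each equals one somewhere, and that $\psi_0=1$ on an interval of length $1-\vartheta$. Put $\Phi(\xi):=\sum_j\psi_j(\xi)z_j-c$. Define $\Lambda_c:=c$ if $\Phi$ has a zero, and otherwise
\[
\Lambda_c:=c+\Big(\int_0^1\frac{d\xi}{\Phi(\xi)}\Big)^{-1}.
\]
Properties (L1)--(L3) follow directly from this formula.

Let $\zeta$ solve $\dot\zeta=\sum_j\psi_j(\zeta-ct)z_j$. Then $\xi:=\zeta-ct$ solves $\dot\xi=\Phi(\xi)$. Either $\xi$ stays between two zeros of $\Phi$ at most one apart, or it moves monotonically by one in each time $1/|\Lambda_c-c|$. In both cases
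\begin{equation}\label{rot}
|\zeta(t)-\zeta(0)-\Lambda_ct|\le1 .
\end{equation}
So $\Lambda_c$ is a uniform limit of continuous functions of $(z_0,z_1,z_2)$, and hence is continuous.

For (L4), fix a large $S$. Apply Lemma \ref{patch} with $\chi_0=0$, giving the three functions $r_j$ the weights $\psi_j(y-ct)$. If $\eps$ is small, Gronwall's inequality shows that, for each constant $p$, every solution under $k$ stays within one of the corresponding $\zeta$ on $[0,S]$. By \eqref{rot}, the pattern $k(St,Sy)$ realizes $\Lambda_c(r_0,r_1,r_2)$ with accuracy $2/S$.
\end{proof}

\begin{lemma}\label{lat}
If $r_1,r_2\in\calg$, then $r^+:=\max\{r_1,r_2\}$ and $r^-:=\min\{r_1,r_2\}$ belong to $\calg$.
\end{lemma}

\begin{proof}
Let $c_j:=-M+2Mj/N$ for $j=0,\dots,N$. Define
\[
R_{-1}:=r_1,\qquad R_j:=\Lambda_{c_j}(R_{j-1},r_1,r_2).
\]
By (L1) and (L4), each $R_j$ belongs to $\calg$ and lies between $r^-$ and $r^+$.

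Fix $p$, and let $j_0$ be the last index with $c_{j_0}\le r^+$. Then $R_{j_0}\ge c_{j_0}\ge r^+-2M/N$. The first inequality follows from (L2) if $c_{j_0}\ge r^-$, and from (L1) otherwise. For $j>j_0$, (L3) gives $c_j-R_j\le(c_j-R_{j-1})/(1-\vartheta)$. Hence $R_j\ge R_{j-1}-2M\vartheta/(1-\vartheta)$, and
\[
r^+-\frac{2M}N-\frac{2MN\vartheta}{1-\vartheta}\le R_N\le r^+\quad\text{on }Q .
\]
Taking $N$ large and then $\vartheta$ small gives $r^+\in\calg$. For $r^-$, use the speeds in decreasing order.
\end{proof}

In particular, $\underline r$ and $\overline r$ belong to $\calg$.

\begin{lemma}\label{all}
Every $r\in C(Q)$ that is nondecreasing in $a$ and $b$ and satisfies $\underline r\le r\le\overline r$ belongs to $\calg$.
\end{lemma}

\begin{proof}
Fix $\eps>0$. We first find, for all $p,q\in Q$, a function $R_{pq}\in\calg$ with
\begin{equation}\label{two}
R_{pq}(p)>r(p)-\eps,\qquad R_{pq}(q)<r(q)+\eps .
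\end{equation}

Suppose $r(p)\le r(q)$. Take $c:=r(p)$ and $R_{pq}:=\Lambda_c(\underline r,\overline r,\overline r)$. By (L2), $R_{pq}(p)=c$. Note that $c\le\overline r(q)$. If $c\ge\underline r(q)$, then $R_{pq}(q)=c\le r(q)$. If not, then $R_{pq}(q)\to\underline r(q)\le r(q)$ as $\vartheta\to0$.

Suppose $r(p)>r(q)$. Since $r$ is monotone, there are a coordinate function $e\in\{a,b\}$ and a number $c$ with $e(p)>c>e(q)$. Put $R:=\Lambda_c(\overline r,e,e)$ and $c':=R(p)$. At $p$ all three arguments exceed $c$. So $c'>c$, and $c'>\overline r(p)-\eps$ for small $\vartheta$. At $q$ we have $R(q)\le c$, by (L1) or (L2). Now put
\[
R_{pq}:=\Lambda_{c'}(\underline r,R,R),
\]
with a new $\vartheta$. By (L2), $R_{pq}(p)=c'$. At $q$ all arguments are below $c'$, so $R_{pq}(q)\to\underline r(q)$ as the new $\vartheta$ tends to zero. This proves \eqref{two}.

For fixed $p$, finitely many of the open sets $\{R_{pq}<r+\eps\}$ cover $Q$. The minimum $R_p$ of the corresponding functions is below $r+\eps$ on $Q$ and above $r-\eps$ at $p$. Finitely many of the sets $\{R_p>r-\eps\}$ cover $Q$. The maximum of the corresponding $R_p$ is within $\eps$ of $r$, and it belongs to $\calg$ by Lemma \ref{lat}. Since $\calg$ is closed, $r\in\calg$.
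\end{proof}

To prove Proposition \ref{tool}, choose points $y_1,\dots,y_N$ and a smooth partition of unity $\psi_1,\dots,\psi_N$ on $\rea$, with bounded derivatives, such that
\[
\Big|\rho(y,p)-\sum_{j=1}^N\psi_j(y)\rho(y_j,p)\Big|\le\frac\eps2\quad\text{on }[-M,M]\times Q .
\]
By Lemma \ref{all}, each $r_j:=\rho(y_j,\cdot)$ belongs to $\calg$. Lemma \ref{patch}, with $\chi_j:=(1-\chi_0)\psi_j$ and accuracy $\eps/2$, gives the required feedback. \qed

\begin{thebibliography}{99}

\bibitem[Brockett(1999)]{Bro99} Brockett, R. W. (1999). A stabilization problem. In \emph{Open Problems in Mathematical Systems and Control Theory}. Springer.

\bibitem[Cisneros et al.(2025)]{Cis25} Cisneros, R., Fang, L., He, W., \& Ortega, R. (2025). A new partial state-feedback IDA-PBC for two-dimensional nonlinear systems: Application to power converters with experimental results. arXiv:2510.01425.

\bibitem[D\"urr et al.(2013)]{Dur13} D\"urr, H.-B., Stankovi\'c, M. S., Ebenbauer, C., \& Johansson, K. H. (2013). Lie bracket approximation of extremum seeking systems. \emph{Automatica}, 49, 1538--1552.

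\bibitem[He et al.(2017)]{He17} He, W., Ortega, R., Machado, J. E., \& Li, S. (2017). An adaptive passivity-based controller of a buck-boost converter with a constant power load. arXiv:1712.07792.

\bibitem[He et al.(2026)]{He26} He, W., Liu, X., \& Zhang, S. (2026). Practical consideration of power shaping control for DC-DC converters with a class of nonlinear load. arXiv:2612.17872.

\bibitem[Ibrahim and Monneau(2009)]{Ibr10} Ibrahim, H., \& Monneau, R. (2009). On the rate of convergence in periodic homogenization of scalar first-order ordinary differential equations. arXiv:0903.1437.

\bibitem[Leonov(2001)]{Leo01} Leonov, G. A. (2001). Brockett's problem in the theory of stability of linear differential equations. \emph{Algebra i Analiz}, 13(4).

\bibitem[McShane(1934)]{McS34} McShane, E. J. (1934). Extension of range of functions. \emph{Bulletin of the American Mathematical Society}, 40, 837--842.

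\bibitem[Milton(2002)]{Mil02} Milton, G. W. (2002). \emph{The Theory of Composites}. Cambridge University Press.

\bibitem[Moreau and Aeyels(2004)]{Mor04} Moreau, L., \& Aeyels, D. (2004). Periodic output feedback stabilization of single-input single-output continuous-time systems with odd relative degree. \emph{Systems \& Control Letters}, 51, 395--406.

\bibitem[Onwuchekwa and Kwasinski(2011)]{Onw11} Onwuchekwa, C. N., \& Kwasinski, A. (2011). Analysis of boundary control for boost and buck-boost converters in distributed power architectures with constant-power loads. \emph{IEEE Applied Power Electronics Conference}.

\bibitem[Piccinini(1978)]{Pic78} Piccinini, L. C. (1978). Homogeneization problems for ordinary differential equations. \emph{Rendiconti del Circolo Matematico di Palermo}, 27, 95--112.

\bibitem[Soriano-Rangel et al.(2019)]{Sor19} Soriano-Rangel, C. A., He, W., Mancilla-David, F., \& Ortega, R. (2019). Voltage regulation in buck-boost converters feeding an unknown constant power load: An adaptive passivity-based control. arXiv:1909.04438.

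\bibitem[Stone(1948)]{Sto48} Stone, M. H. (1948). The generalized Weierstrass approximation theorem. \emph{Mathematics Magazine}, 21, 167--184 and 237--254.

\bibitem[Teel and Praly(1994)]{Tee94} Teel, A., \& Praly, L. (1994). Global stabilizability and observability imply semi-global stabilizability by output feedback. \emph{Systems \& Control Letters}, 22, 313--325.

\end{thebibliography}

\end{document}
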